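# A Moment Algebra for Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Gamma algebra of Liang, Hodgkinson and Mahoney computes the density tail of a product of independent random variables from three parameters per factor. It excludes log-normal tails and prescribes the form of both densities. We replace its parameters by the growth of moments. For all tails that are log-concave on the logarithmic scale, with no smoothness assumed, we prove that two densities are asymptotically equivalent if and only if their moments are, and that the class is closed under multiplication. When one factor has a Weibull-type or log-normal tail, we drop all regularity assumptions on the other factor and obtain a necessary and sufficient condition for closure. We also construct a class containing the log-normal laws that is closed under sums, products, quotients and real powers. One special case is a four-parameter algebra in which multiplication is vector addition. It supplies the log-normal multiplication rule that those authors left open.

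## 1 Introduction

A compiler for a probabilistic program can choose better proposals and variational families if it knows the tail of the target in advance. Liang, Hodgkinson and Mahoney [19] obtain this information by static analysis. Their generalized Gamma algebra (GGA) assigns the class $(\nu,\sigma,\rho)$ to $X$ when the density of $|X|$ is asymptotic to $Cx^\nu e^{-\sigma x^\rho}$. Their main result [19, Proposition 2] asserts that the set $\mathcal G$ of such variables is closed under independent products, and gives the class of the product.

This leaves three gaps. Log-normal tails lie outside $\mathcal G$, which [19] identifies as the principal omission. A discrete, bounded or irregular factor is not covered by the proposition. Reciprocals need an extra assumption, because behaviour near zero is not tracked.

We approach these problems through the function $s\mapsto\log\mathbb E|X|^s$, which is additive over independent factors. The main task is to show that passing to its asymptotics loses no information about the density tail, including the leading constant.

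**Contributions.**

- We extend the multiplication theorem from $\mathcal G$ to every tail that is log-concave on the logarithmic scale, and prove that moment asymptotics determine such tails exactly (Theorem 1). The closest earlier theory [3, 4] requires smooth exponents and asymptotically Gaussian exponential tilts.
- We give a necessary and sufficient form of the multiplication theorem in which one factor is arbitrary, and show that its curvature hypothesis is sharp (Theorem 3 and Corollary 4).
- We give explicit rules that include log-normal tails (Proposition 2), and a nonparametric class that is also closed under addition and division (Theorem 5). Examples 3 and 7 correct rules stated in [19].

## 2 The Moment Algebra

All random variables are almost surely nonzero, and the operands of an operation are independent. Write $p_X$ for the density of $|X|$ and $f_X(u)=e^up_X(e^u)$ for that of $\log|X|$. Asymptotic statements refer to suitable versions of these densities. Put
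$$M_X(s)=\mathbb E|X|^s,\qquad \Lambda_X=\log M_X,\qquad \alpha_X=\sup\{s:M_X(s)<\infty\}.$$
We write $f\asymp g$ if $f/g$ is eventually bounded away from $0$ and $\infty$. Derivatives of convex functions are right derivatives. Proofs are in Appendix A.

**Definition 1.** The class $\mathcal C$ consists of all $X$ such that
$$f_X(u)\sim e^{-\psi(u)}\qquad(u\to\infty)$$
for some $\psi$ that is finite and convex near $+\infty$. We write $X\in\mathcal C_\theta$ if $\psi$ can be chosen with $\limsup\psi'/\psi\le\theta$.

The class $(\nu,\sigma,\rho)$ lies in $\mathcal C_\rho$ if $\rho>0$ and in $\mathcal C_0$ otherwise. Log-normal variables lie in $\mathcal C_0$.

**Theorem 1.** *Let $X,Y\in\mathcal C$.*

*(i) $p_X\sim p_Y$ if and only if $\alpha_X=\alpha_Y$ and $M_X(s)\sim M_Y(s)$ as $s\uparrow\alpha_X$. The same holds with $\asymp$ in place of $\sim$ on both sides.*

*(ii) $XY\in\mathcal C$. Its tail is therefore the unique one in $\mathcal C$ whose moments are asymptotic to $M_XM_Y$. If $\alpha_X<\alpha_Y$, then $p_{XY}\sim M_Y(\alpha_X)\,p_X$. If $X\in\mathcal C_\theta$, then $XY\in\mathcal C_\theta$.*

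**Parametric classes.** A compiler needs classes with a finite description. Let $a>0$, or $a=0$ and $b>0$, the remaining parameters being real. Write $X\equiv[a,b,c,d]$ if $X\in\mathcal C$ and, for some real $\kappa$,
$$\Lambda_X(s)=as^2+bs\log s+cs+d\log s+\kappa+o(1)\qquad(s\to\infty).\tag{1}$$
For $\alpha>0$ and an integer $k\ge0$, write $X\equiv\langle\alpha,k\rangle$ if $p_X(x)\sim Cx^{-\alpha-1}(\log x)^k$ for some $C>0$. A class is *heavy* if it is of the form $\langle\alpha,k\rangle$, or has $a>0$, or has $b>1$.

| Operation | Rule |
|---|---|
| **Ordering** | Lexicographic in $(a,b,c,d)$ and in $(-\alpha,k)$. Every $\langle\alpha,k\rangle$ is heavier than every $[a,b,c,d]$. |
| **Multiplication** | $[a,b,c,d]\otimes[a',b',c',d']=[a+a',\,b+b',\,c+c',\,d+d']$ |
| | $\langle\alpha,k\rangle\otimes\langle\alpha,k'\rangle=\langle\alpha,k+k'+1\rangle$ |
| | $\langle\alpha,k\rangle\otimes T=\langle\alpha,k\rangle$ if $T=[a,b,c,d]$, or $T=\langle\alpha',k'\rangle$ with $\alpha'>\alpha$ |
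| **Powers** ($\beta>0$) | $[a,b,c,d]^\beta=[\beta^2a,\ \beta b,\ \beta(c+b\log\beta),\ d]$ and $\langle\alpha,k\rangle^\beta=\langle\alpha/\beta,k\rangle$ |
| **Scalars** ($\lambda\ne0$) | $\lambda[a,b,c,d]=[a,b,c+\log\lvert\lambda\rvert,d]$ and $\lambda\langle\alpha,k\rangle=\langle\alpha,k\rangle$ |
| **Addition** (positive variables) | $T\oplus T'=\max\{T,T'\}$ whenever this maximum is heavy |

*Table 1: Rules for the parametric classes.*

**Proposition 2.** *The rules in Table 1 hold. The GGA class $(\nu,\sigma,\rho)$ equals $\langle-\nu-1,0\rangle$ if $\rho\le0$, and equals*
$$\Big[0,\ \frac1\rho,\ -\frac{1+\log(\sigma\rho)}{\rho},\ \frac{\nu+1}{\rho}-\frac12\Big]\tag{2}$$
*if $\rho>0$. For $a>0$, a variable $X$ belongs to $\mathcal C$ and satisfies (1) if and only if*
$$p_X(x)\sim\frac{e^\kappa}{\sqrt{4\pi a}}\,x^{-1-\frac b{2a}}\Big(\frac{\log x}{2a}\Big)^{d}\exp\Big\{-\frac1{4a}\Big(\log x-b\log\frac{\log x}{2a}-b-c\Big)^2\Big\}.\tag{3}$$

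**Arbitrary factors.** We next remove the shape assumption on one factor.

**Definition 2.** A *profile* is a $C^4$ function $L$, defined near $+\infty$, such that $L''>0$, $L'\to\infty$, and $w=(L'')^{-1/2}$ satisfies $w'\to0$ and $ww''\to0$. Its saddlepoint density is $p_L(x)=f_L(\log x)/x$, where
$$f_L(u)=\frac{e^{L(r)-ru}}{\sqrt{2\pi L''(r)}},\qquad L'(r)=u.$$

The right side of (1), without its error term, is a profile.

**Theorem 3.** *Let $L_1$ and $L$ be profiles. Suppose that $p_X\sim p_{L_1}$ and that $xp_X(x)$ is bounded.*

*(i) If $L''=O(L_1'')$, then for every $Y$ independent of $X$,*
$$p_{XY}\sim p_L\quad\Longleftrightarrow\quad M_Y\sim e^{L-L_1}.$$
*The same equivalence holds with $\asymp$ on both sides.*

*(ii) If $L''/L_1''$ is unbounded and $L-L_1$ is a profile, there is a $Y$ with $M_Y\sim e^{L-L_1}$ and $\liminf p_{XY}/p_L=0$.*

**Corollary 4.** *Let $xp_X(x)$ be bounded, and let $Y$ be any variable independent of $X$.*

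*(i) Suppose $X$ has a generalized Gamma tail with $\rho>0$. Then $XY$ has a generalized Gamma tail with positive exponent if and only if, along the integers,*
$$\mathbb E|Y|^n\sim C\,n^{bn}e^{cn}n^d\tag{4}$$
*for some $C>0$ and real $b,c,d$.*

*(ii) Suppose $X$ is log-normal, or more generally has a class with $a>0$. Then $XY$ has a four-parameter class if and only if $\Lambda_Y$ has an expansion (1) with real coefficients.*

**Sums and quotients.** For $0\le\theta<1$, let $\mathcal H_\theta$ be the set of positive variables whose laws are finite mixtures of laws in $\mathcal C_\theta$. To handle division we track both ends of the distribution, and set
$$\mathcal F=\{X: X\in\mathcal H_0\text{ and }1/X\in\mathcal H_0\}.$$

**Theorem 5.** *Each $\mathcal H_\theta$ is closed under products and sums, with $p_{X+Y}\sim p_X+p_Y$. The class $\mathcal F$ is closed under sums, products, quotients, nonzero real powers, positive scalar multiples, finite mixtures, and normalized products of densities whenever these are integrable.*

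The class $\mathcal F$ contains the log-normal, half-Student, Lomax, Burr and $F$ distributions. By Theorem 1(ii), it also contains their products with generalized Gamma distributed variables.

## 3 Implementation

### 3.1 Compile-time static analysis

Table 1 can be used in the graph traversal of [19], at constant cost per node. The result is exact whenever operands are independent and each node is covered by the table. Leading constants can be carried along, since $\kappa$ in (1) is additive under multiplication.

### 3.2 Representative distributions

Every class $[a,b,c,d]$ has an explicit density tail, given by (2) or (3). When $b>0$ and $d>-1/2$, it also contains the easily sampled variable
$$\exp\big(c+b-b\log b+\sqrt{2a}\,N\big)\,W^b,$$
where $N$ is standard normal and $W\sim\mathrm{Gamma}(d+\tfrac12,1)$. This follows from (2) and Table 1.

## 4 Theoretical Examples

**Example 1 (Generalized Gamma products).** Adding two vectors of the form (2) gives
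$$\frac1\rho=\frac1{\rho_1}+\frac1{\rho_2},\qquad(\sigma\rho)^{1/\rho}=(\sigma_1\rho_1)^{1/\rho_1}(\sigma_2\rho_2)^{1/\rho_2},\qquad\frac\nu\rho=\frac{\nu_1}{\rho_1}+\frac{\nu_2}{\rho_2}-\frac12.$$
This is the rule of [19] for $\rho_1,\rho_2>0$.

**Example 2 (Log-normal scale).** Let $Z,N$ be standard normal. Since $M_Z(s)\sim\sqrt2\,(s/e)^{s/2}$, we have $Ze^N\equiv[\frac12,\frac12,-\frac12,0]$, and
$$p_{Ze^N}(x)\sim\pi^{-1/2}x^{-3/2}\exp\big\{-\tfrac12(\log x-\tfrac12\log\log x)^2\big\}.$$

**Example 3 (Reciprocal normals).** Here $1/Z\equiv\langle1,0\rangle$, so $1/(Z_1Z_2)\equiv\langle1,1\rangle$. The exact density of the absolute value confirms this:
$$\frac{2}{\pi x^2}K_0(1/x)\sim\frac{2\log x}{\pi x^2};$$
see also [13]. The exponent $-3/2$ in [19, Lemma 1] comes from using the large-argument expansion of $K_0$ at a small argument. Thus $\mathcal G$ is not closed under products of power laws of equal index, and the parameter $k$ is needed.

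**Example 4 (Discrete factors).** Let $X$ be as in Corollary 4(i). Let $Y$ take positive integer values, with $\mathbb P(Y=n)\sim Cn^\nu e^{-\sigma n^\gamma}$ and $\sigma,\gamma>0$. Then $XY\in\mathcal G$ exactly when $\gamma<2$.

Indeed, $y^{s+\nu}e^{-\sigma y^\gamma}$ is unimodal, so its sum and integral differ by at most its maximum. By Stirling's formula, the maximum divided by the integral has order $s^{1/2-1/\gamma}$. This gives (4) when $\gamma<2$. Together with the single term $n=\lceil s^{1/\gamma}\rceil$, it gives $\Lambda_Y(s)\sim\gamma^{-1}s\log s$ for every $\gamma$.

Conversely, if $XY\in\mathcal G$, then $\Lambda_Y=\Lambda_{XY}-\Lambda_X$ has the form (1) with $a=0$ and $b=1/\gamma$. Weight the law of $Y$ by $Y^s$. The moment generating function of $\sqrt s\,(\log Y-b\log s-b-c)$ then tends to $e^{bt^2/2}$, so this variable has a nondegenerate normal limit. Its atoms in a bounded interval have spacing of order $s^{1/2-1/\gamma}$, which forces $\gamma<2$.

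**Example 5 (Gaussian chaos).** Let $\xi$ be a standard Gaussian vector. Let $h$ be measurable, almost everywhere nonzero, and positively homogeneous of degree $k>0$. Then $h(\xi)=\|\xi\|^k\,h(\xi/\|\xi\|)$ is an independent product. By Corollary 4, $h(\xi)$ has a generalized Gamma tail with positive exponent if and only if its absolute moments have the form (4). No continuity of $h$ is needed.

**Example 6 (Non-smooth tails).** Let $\psi$ have slope $j$ on $[j^2,(j+1)^2]$. This defines a tail in $\mathcal C_0$, so Theorems 1 and 5 apply. The standardized tilts of $e^{-\psi}$ by $e^{ju}$ converge to a uniform law, so the Gaussian theory of [3, 4] does not apply.

**Example 7 (Light-tailed sums).** Let $X$ be half-normal, and let $Y>0$ have density proportional to $e^{-y^\gamma}$ with $\gamma>2$. Maximizing the exponent below gives, for some $C>0$,
$$\frac{p_{X+Y}(x)}{p_X(x)}\propto\int_0^xe^{xy-y^2/2-y^\gamma}\,dy=\exp\big\{(C+o(1))x^{\gamma/(\gamma-1)}\big\}.$$
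Hence $X+Y\notin\mathcal G$, contrary to the maximum rule in [19, Proposition 1]. The addition rule in Table 1 therefore needs a restriction. Theorem 1, applied to $e^X$ and $e^Y$, still determines the tail of this sum.

## 5 Related Work

**Products.** Arendarczyk and Dębicki [1] found the survival asymptotics of a product of two Weibull-type variables. Hashorva and Weng [16] and Dębicki, Farkas and Hashorva [10] allowed regularly varying prefactors. These asymptotics, like those of [19], prescribe both tails. Converse results are known for regular variation [17] and for beta scaling [15]. Janson [18] derives density asymptotics from exact Gamma-function formulas for moments, and [14] treats Gaussian chaos under regularity assumptions. We know of no earlier criterion like Corollary 4 for an arbitrary factor. The power-law rules go back to Breiman [7] and Cline [8].

**Gaussian tails and Tauberian theorems.** The closest work is that of Balkema, Klüppelberg and Resnick [3], surveyed in [2]. They prove closure under convolution for densities with a smooth convex exponent whose curvature is self-neglecting. After taking logarithms, their theorem can be used to compute individual products such as Example 2.

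Balkema, Klüppelberg and Stadtmüller [4] prove Abelian and Tauberian theorems in that setting; see also [5, 11]. The use of exponential tilting with a local limit theorem comes from this literature, and Lemma 7 is a version of its Abelian theorem. Theorem 1 dispenses with the Gaussian limit and includes power laws. Theorem 3 needs no log-concavity of the second factor or of the product. The order-of-magnitude part of Theorem 1(i) is related to the estimates for Laplace integrals with convex exponent in [6].

**Subexponential sums.** Lemma 9 uses the standard single-big-jump argument [12]. We include a proof because the two tails need not be comparable.

## 6 Conclusion

Moment asymptotics give an exact multiplication rule on $\mathcal C$, and an exact closure criterion when one factor is arbitrary. Several questions are not addressed here.

- Operands are independent, so programs that reuse a variable need further analysis.
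- The class $\mathcal F$ consists of positive variables and does not support subtraction.
- Sums of two light tails can leave the parametric classes.
- We have not measured the effect of the new classes on inference in experiments.

# Appendix

## A Operations in the Moment Algebra

We use three published facts.

- **(F1)** Marginals and convolutions of log-concave functions are log-concave [21].
- **(F2)** If $Z$ has mean $0$, variance $1$ and a log-concave density $h$, then $h\le1$, $h(0)\ge1/8$, $\mathbb P(\pm Z\ge0)\ge1/e$ and $\mathbb P(|Z|>z)\le e^{1-z}$ [20, Section 5].
- **(F3)** If log-concave densities $h_n$ converge weakly to a density $h$, then $h$ is log-concave and $h_n\to h$ almost everywhere. The convergence is uniform if $h$ is continuous [9, Proposition 2].

In (F3), concavity of $\log h_n$ also gives convergence at every interior point of the support of $h$. The standard normal density is denoted by $\varphi$.

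### A.1 Mellin transforms

Let $X\in\mathcal C$. Integrability makes $\psi'$ eventually positive. Replace $\psi$ by a tangent line to the left of a large point. We may then assume that $\psi$ is continuous and convex on $[0,\infty)$, with $\psi'\ge\delta>0$. We call $g=e^{-\psi}\mathbf 1_{[0,\infty)}$ a *template* for $X$, and set
$$G(s)=\int e^{su}g(u)\,du,\qquad g_s(u)=e^{su}g(u)/G(s),\qquad\alpha=\lim_{u\to\infty}\psi'(u).$$

**Lemma 6.** *$G(s)$ is finite exactly when $s<\alpha$, and $e^{sA}=o(G(s))$ as $s\uparrow\alpha$ for each $A>0$. For any $Z$ with a density,*
$$\liminf_{u\to\infty}\frac{f_Z}{g}\le\liminf_{s\uparrow\alpha}\frac{M_Z}{G}\le\limsup_{s\uparrow\alpha}\frac{M_Z}{G}\le\limsup_{u\to\infty}\frac{f_Z}{g}.$$
*In particular, $\alpha_X=\alpha$ and $M_X\sim G$.*

*Proof.* Since $\psi(u)/u\to\alpha$, $G$ is finite below $\alpha$. If $\alpha<\infty$, then $e^{\alpha u}g(u)\ge g(0)$ for $u\ge0$, so $G(s)\uparrow G(\alpha)=\infty$. If $\alpha=\infty$, then $G(s)\ge e^{s(A+1)}\int_{A+1}^\infty g$ for $s>0$. This proves the first two claims. The range $u<A$ contributes $O(e^{sA})$ to both $M_Z(s)$ and $G(s)$. Letting $s\uparrow\alpha$ and then $A\to\infty$ gives the inequalities. ∎

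If $L$ is a profile, then $w'\to0$ gives $w(s)=o(s)$ and $w(s+tw(s))/w(s)\to1$, locally uniformly in $t$. By Taylor's formula,
$$L(s+tw(s))-L(s)-tw(s)L'(s)\to t^2/2.\tag{5}$$

**Lemma 7.** *For a profile $L$, the function $\log f_L$ is eventually concave, and $\int^\infty e^{su}f_L(u)\,du\sim e^{L(s)}$. Consequently, $p_X\sim p_L$ if and only if $X\in\mathcal C$ and $M_X\sim e^L$.*

*Proof.* With $u=L'(r)$ we have $dr/du=w^2$. Hence
$$(\log f_L)'=-r+ww',\qquad(\log f_L)''=w^2(-1+w'^2+ww''),$$
and the second derivative is eventually negative.

Start the integral at $L'(r_0)$, where $|w'|\le1$ on $[r_0,\infty)$. The choice of lower limit is immaterial because $L(s)/s\to\infty$. Substitution gives
$$e^{-L(s)}\int^\infty e^{su}f_L(u)\,du=\int_{r_0}^\infty\frac{e^{-D(r)}}{\sqrt{2\pi}\,w(r)}\,dr,\qquad D(r)=\int_s^r\frac{v-s}{w(v)^2}\,dv.\tag{6}$$
Fix $T\ge1$. The contribution of $|r-s|\le Tw(s)$ tends to $\int_{-T}^T\varphi$. Outside this window, $w(r)\le w(s)+|r-s|\le2|r-s|$, so $1/w(r)\le2|D'(r)|$. The remaining contribution is therefore at most
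$$2e^{-D(s-Tw(s))}+2e^{-D(s+Tw(s))}\to4e^{-T^2/2}.$$
Now let $T\to\infty$. The last assertion follows from Lemma 6 and Theorem 1(i), whose proof below does not use the present lemma. ∎

### A.2 Equivalence

*Proof of Theorem 1(i).* The forward implications follow from Lemma 6.

For the converses, first consider a single template $g$. The mean of $g_s$ is continuous and increasing in $s$. By Lemma 6, it tends to infinity as $s\uparrow\alpha$. For large $u$, choose $s=s(u)$ so that this mean equals $u$; then $s(u)\uparrow\alpha$. Let $\tau$ be the standard deviation of $g_s$, and put
$$h_u(z)=\tau g_s(u+\tau z),\qquad\hat h_u(t)=\int e^{tz}h_u(z)\,dz=e^{-tu/\tau}\frac{G(s+t/\tau)}{G(s)}.$$
By (F2), $\hat h_u$ is bounded by an absolute constant on $[-\frac34,\frac34]$. Also by (F2), $h_u$ gives mass at least $1/(2e)$ to each of the sets $\{\pm z\ge1/(2e)\}$. Hence $\hat h_u(t)\ge e^{|t|/(2e)}/(2e)$. It follows that $\int dt/\hat h_u(t)$ lies between two positive absolute constants.

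Define $R_u(r)=e^{ru}/G(r)$, with value $0$ for $r\ge\alpha$. Then $R_u(s+t/\tau)=R_u(s)/\hat h_u(t)$, and Jensen's inequality gives $\sup R_u=R_u(s)$. Since $g(u)=h_u(0)/(\tau R_u(s))$,
$$g(u)=\frac{h_u(0)}{\int dt/\hat h_u(t)}\cdot\frac{\int R_u(r)\,dr}{(\sup R_u)^2}.\tag{7}$$
The first factor lies between two positive absolute constants.

Now let $g_1,g_2$ be templates with the same $\alpha$, and suppose $G_1\asymp G_2$ as $s\uparrow\alpha$. As $s\to-\infty$ we have $G_i(s)\sim g_i(0)/|s|$. By continuity, $q=G_2/G_1$ is therefore bounded away from $0$ and $\infty$ on all of $(-\infty,\alpha)$. Formula (7) gives $g_1\asymp g_2$.

Suppose further that $q(s)\to1$ as $s\uparrow\alpha$. Define $s,\tau,h_u$ from $g_1$. With the same $s$ and $\tau$, put $k_u(z)=\tau g_{2,s}(u+\tau z)$. For $|t|\le\frac34$,
$$\frac{\hat k_u(t)}{\hat h_u(t)}=\frac{q(s+t/\tau)}{q(s)}.$$
This ratio is uniformly bounded, and tends to $1$ when $t\ge0$.

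Thus any sequence $u\to\infty$ has a subsequence along which $h_u$ and $k_u$ converge weakly and their moment generating functions converge on $(-\frac34,\frac34)$. The limiting transforms agree on $[0,\frac34)$, so by analyticity the two limit laws coincide. The common limit has mean $0$ and a density $h\le1$. By (F3), $h$ is log-concave, so its mean is interior to its support. Hence $h_u(0)$ and $k_u(0)$ both tend to $h(0)>0$, and
$$\frac{g_2(u)}{g_1(u)}=q(s)\frac{k_u(0)}{h_u(0)}\to1$$
along the subsequence. The original sequence was arbitrary, so $g_1\sim g_2$. ∎

### A.3 Multiplication

The following lemma controls the index $\theta$.

**Lemma 8.** *Let $e^{-\psi(u)}=\int_{J_u}e^{-\Phi(u,r)}\,dr$, where the intervals $J_u$ increase with $u$, $\Phi$ is locally Lipschitz in $u$, and $\psi$ is convex with $\psi\to\infty$. Suppose that, for positive constants $\delta,\eta,C$,*
$$\Phi\ge\delta|r|-C,\qquad\partial_u\Phi\le\eta\Phi+C.$$
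*Then $\limsup\psi'/\psi\le\eta$.*

*Proof.* Let $E_u$ denote expectation under the density $e^{\psi(u)-\Phi(u,\cdot)}$ on $J_u$. The lower bound on $\Phi$ makes $E_u\Phi$ finite. By the inequalities of Jensen and Grönwall, for $t>0$,
$$\psi(u+t)-\psi(u)\le E_u[\Phi(u+t,\cdot)-\Phi(u,\cdot)]\le(e^{\eta t}-1)(E_u\Phi+C/\eta).$$
Hence $\psi'\le\eta E_u\Phi+C$.

The entropy of this density is $E_u\Phi-\psi$. For $0<\epsilon<1$, it is at most the cross entropy against $\frac{\epsilon\delta}2e^{-\epsilon\delta|r|}$. Thus
$$E_u\Phi-\psi\le\log\frac2{\epsilon\delta}+\epsilon(E_u\Phi+C).$$
As $\epsilon$ is arbitrary, $E_u\Phi\le(1+o(1))\psi$. ∎

*Proof of Theorem 1(ii).* Use subscripts $1,2$ for $X,Y$, so that $f_{XY}(u)=\int f_1(u-v)f_2(v)\,dv$. Given $0<\epsilon<1$, choose $A>0$ with $|f_i/g_i-1|\le\epsilon$ on $[A,\infty)$. Let $u>2A$.

Suppose $\alpha_1<\alpha_2$. Since templates decrease on $[0,\infty)$, the range $v>u-A$ contributes $O(g_2(u-A))$. This is $o(g_1(u))$ because $\psi_i(u)/u\to\alpha_i$. On the remaining range, $f_1(u-v)/g_1(u)$ is at most $2\max\{1,e^{\alpha_1v}\}$ and tends to $e^{\alpha_1v}$. Dominated convergence gives $f_{XY}\sim M_Y(\alpha_1)g_1$. As $\psi_1'$ is bounded, $XY\in\mathcal C_0$. The case $\alpha_2<\alpha_1$ is symmetric.

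Suppose $\alpha_1=\alpha_2=\alpha$. In both $f_1*f_2$ and $g_1*g_2$, the range $v<A$ contributes $O(g_1(u-A))$. For fixed $v>A$, the ratio $g_1(u-v)/g_1(u-A)$ tends to $e^{\alpha(v-A)}$, read as $\infty$ if $\alpha=\infty$. By Fatou's lemma and Lemma 6,
$$\liminf_{u\to\infty}\frac{g_1*g_2(u)}{g_1(u-A)}\ge\int_A^\infty e^{\alpha(v-A)}g_2(v)\,dv=\infty.$$
So this range is negligible, and by symmetry so is $v>u-A$. On $[A,u-A]$, the ratio of the two integrands lies between $(1-\epsilon)^2$ and $(1+\epsilon)^2$. Hence $f_{XY}\sim g_1*g_2$, which is log-concave by (F1).

If also $X\in\mathcal C_\theta$ and $\eta>\theta$, then $\psi_1'\le\eta\psi_1+C$ on $[0,\infty)$. Apply Lemma 8 with $\Phi=\psi_1(u-r)+\psi_2(r)$ and $J_u=[0,u]$, and let $\eta\downarrow\theta$. ∎

### A.4 Multiplication by an arbitrary factor

*Proof of Theorem 3.* The forward implications in (i) follow from Lemmas 6 and 7. For the rest of the proof, assume $M_Y\asymp e^{L-L_1}$.

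Let $\mathbb P_s$ be the law weighted by $|XY|^s/M_{XY}(s)$. The factors remain independent under $\mathbb P_s$. Write $w,w_1$ for the functions attached to $L,L_1$ in Definition 2. Evaluating all functions at $s$, put
$$U_s=w_1(\log|X|-L_1'),\qquad V_s=w(\log|Y|-L'+L_1'),\qquad\lambda_s=w/w_1,$$
$$S_s=\lambda_sU_s+V_s=w(\log|XY|-L').$$
Let $h_s$ be the density of $U_s$ under $\mathbb P_s$. For the version $f_{XY}(u)=\mathbb Ef_X(u-\log|Y|)$, direct substitution gives
$$\frac{f_{XY}(L'(s))}{f_L(L'(s))}=\sqrt{2\pi}\,\frac{M_{XY}(s)}{e^{L(s)}}\,\Delta_s,\qquad\Delta_s=\mathbb E_s\big[\lambda_s^{-1}h_s(-V_s/\lambda_s)\big].\tag{8}$$

*Step 1: $h_s\to\varphi$ uniformly.* Take a template $g$ for $X$. Put $\tilde h_s(z)=g_s(v)/w_1$, where $v=L_1'+z/w_1$. Since $G\sim e^{L_1}$, (5) shows that the moment generating function of $\tilde h_s$ tends to $e^{t^2/2}$. By (F3), $\tilde h_s\to\varphi$ uniformly.

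Given $\epsilon>0$, choose $A>0$ so that $|h_s/\tilde h_s-1|\le\epsilon$ for $v\ge A$ and large $s$. Both $f_X$ and $g$ are bounded. So for $v<A$, both $h_s$ and $\tilde h_s$ are at most $C_Ae^{-s}$ times the value of $\tilde h_s$ at $v=A+1$. That value is bounded, which proves the claim.

*Step 2: part (i).* Here $\lambda_s$ is bounded away from zero. Let $k_s$ be the density of $S_s'=\lambda_sN+V_s$, where $N$ is an independent standard normal variable. Step 1 gives $\Delta_s=k_s(0)+o(1)$. By Scheffé's lemma, it also shows that the total variation distance between $S_s$ and $S_s'$ tends to zero. The densities $k_s$ are uniformly Lipschitz and satisfy $k_s\le1/\lambda_s$.

If $M_{XY}\sim e^L$, then (5) gives $\mathbb E_se^{tS_s}\to e^{t^2/2}$. Thus $S_s'$ converges weakly to the standard normal law. Equicontinuity yields $k_s(0)\to\varphi(0)$, and (8) gives $p_{XY}\sim p_L$.

If only $M_{XY}\asymp e^L$, then $\mathbb E_se^{\pm S_s}$ is bounded, so $S_s'$ is tight as $s\to\infty$. Since $k_s\le1/\lambda_s$, this forces $\lambda_s$ to be bounded above. Hence $V_s=S_s'-\lambda_sN$ is tight, and
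$$k_s(0)=\mathbb E_s[\lambda_s^{-1}\varphi(V_s/\lambda_s)]\asymp1.$$
Now (8) gives $p_{XY}\asymp p_L$.

*Step 3: part (ii).* Let $L_2=L-L_1$ and $w_2=(L_2'')^{-1/2}$. Choose $s_n\to\infty$ with $\lambda_{s_n}\le4^{-n}$, and set
$$E=\bigcup_n\{r:|r-s_n|\le2^{-n}w_2(s_n)\}.$$
Let $f_Y$ be a bounded probability density on $[0,\infty)$ that, for large arguments, vanishes on $L_2'(E)$ and equals $f_{L_2}$ elsewhere.

As $s\to\infty$, any of these intervals that meets $\{|r-s|\le Tw_2(s)\}$ has $n\to\infty$ and $w_2(s_n)\sim w_2(s)$. Since $\sum2^{-n}<\infty$, the set $E$ occupies a vanishing fraction of this window. Deleting $E$ from (6) therefore does not change the limit, and $M_Y\sim e^{L_2}$.

Along $s_n$ we have $w^2/w_2^2=1-\lambda_{s_n}^2\to1$. Also, $f_Y$ is at most a constant times a template for $f_{L_2}$. The first paragraph of Step 1 then shows that the densities $j_n$ of $V_{s_n}$ are uniformly bounded. For large $n$, they vanish on $|z|\le2^{-n-1}$. Therefore
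$$\Delta_{s_n}=\mathbb E_{s_n}\,j_n(-\lambda_{s_n}U_{s_n})\le C\,\mathbb P_{s_n}(|U_{s_n}|>2^{n-1})\to0.$$
The density $f_{XY}=f_X*f_Y$ is continuous, and (8) completes the proof. ∎

### A.5 Addition

**Lemma 9.** *Let $X,Y>0$, with $X\in\mathcal C_\theta$ and $\theta<1$. If $Y\in\mathcal C_\theta$ or $p_Y=o(p_X)$, then $p_{X+Y}\sim p_X+p_Y$.*

*Proof.* Write $p_X\sim e^{-Q_X}$, where $Q_X(x)=\psi_X(\log x)+\log x$. Set $Q=\min\{Q_X,Q_Y\}$ in the first case and $Q=Q_X$ in the second. Then $e^{-Q}\asymp p_X+p_Y$. There are $\eta\in(0,1)$ and $x_0$ such that
$$0\le xQ'(x)\le\eta Q(x)\ \text{ a.e. on }[x_0,\infty),\qquad\int_{x_0}^\infty e^{-(1-\eta)Q}<\infty.\tag{9}$$
Indeed, $Q(x)/\log x\to1+\alpha$ for some $\alpha\in(0,\infty]$. If $\alpha=\infty$, any $\eta\in(\theta,1)$ works. Otherwise $xQ'$ is bounded, and any sufficiently small $\eta$ works.

By (9), $Q(x)/x$ decreases, $Q=O(x^\eta)$ and $Q'\to0$. The same argument applies to $Q_X$, and to $Q_Y$ in the first case. Hence, for fixed $y$ and $p\in\{p_X,p_Y\}$,
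$$p(x-y)-p(x)=o(e^{-Q(x)}).$$
For $x\ge2x_0$ and $0\le y\le x/2$, put $\bar y=\max\{y,x_0\}$. Then
$$Q(x)-Q(x-y)\le\int_{x-\bar y}^x\eta\frac{Q(t)}t\,dt\le\eta Q(\bar y).$$
By (9), $e^{\eta Q(\bar y)}$ is integrable against both $p_X$ and $p_Y$. Dominated convergence in
$$p_{X+Y}(x)=\int_0^{x/2}\big[p_X(x-y)p_Y(y)+p_Y(x-y)p_X(y)\big]\,dy$$
now gives $p_{X+Y}=p_X+p_Y+o(e^{-Q})$. ∎

### A.6 Reciprocals and products of densities

The behaviour of a sum near zero is governed by the harmonic sum of the reciprocals.

**Lemma 10.** *If $W_1,W_2\in\mathcal C_\theta$ are positive, then $H=(W_1^{-1}+W_2^{-1})^{-1}\in\mathcal C_\theta$.*

*Proof.* Put $u=\log H$, $r=\log(W_1/W_2)$ and $\zeta(r)=\log(1+e^r)$. Then $\log W_1=u+\zeta(r)$ and $\log W_2=u+\zeta(-r)$, and this change of variables has absolute Jacobian $1$. Both arguments exceed $u$, so the tail asymptotics apply uniformly in $r$. Thus
$$f_H(u)\sim\int_{\mathbb R}e^{-\Phi(u,r)}\,dr,\qquad\Phi(u,r)=\psi_1(u+\zeta(r))+\psi_2(u+\zeta(-r)).$$
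The $\psi_i$ are increasing and convex, and $\zeta$ is convex. So $\Phi$ is jointly convex for $u\ge0$, and (F1) gives $H\in\mathcal C$. Moreover $\Phi\ge\delta(2u+|r|)-C$, and $\partial_u\Phi\le\eta\Phi+C_\eta$ for every $\eta>\theta$. Lemma 8 applies. ∎

*Proof of Theorem 5.* If $f_Z$ is asymptotic to a finite sum of templates from $\mathcal C_\theta$, split it in proportion to these templates on $[0,\infty)$ and equally on $(-\infty,0)$. This shows that $|Z|\in\mathcal H_\theta$. The claims about $\mathcal H_\theta$ then follow by applying Lemma 9 and Theorem 1(ii) to each pair of mixture components.

For $\mathcal F$, closure under reciprocals and mixtures is immediate. Positive powers and scalars act by affine changes of $u$, which preserve $\mathcal C_0$. Products and quotients follow from $1/(XY)=(1/X)(1/Y)$. For sums, apply Lemma 10 to the components of $1/X$ and $1/Y$; this gives $1/(X+Y)\in\mathcal H_0$.

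Finally, let $p_Z\propto p_Xp_Y$. Then $f_Z\propto e^{-u}f_Xf_Y$ and $f_{1/Z}\propto e^uf_{1/X}f_{1/Y}$. After expanding the mixtures, each term is integrable and has convex exponent $\psi=\psi_1+\psi_2\pm u$, up to a constant. Integrability forces $u=O(\psi)$. Hence $\psi'=o(\psi_1+\psi_2)+O(1)=o(\psi)$, and $Z\in\mathcal F$. ∎

### A.7 Parametric rules

*Proof of Proposition 2.* For $\rho\le0$, the factor $e^{-\sigma x^\rho}$ has a positive limit, which gives the first identification. For $\rho>0$, Lemma 6 gives $M_X(s)\sim C\rho^{-1}\sigma^{-z}\Gamma(z)$ with $z=(s+\nu+1)/\rho$, and Stirling's formula gives (2). The map (2) is a bijection onto the vectors with $a=0$ and $b>0$. By Theorem 1(i), the corresponding classes coincide.

Let $L$ be the right side of (1) without its error term. If $a=0$, then $w'=O(s^{-1/2})$ and $ww''=O(s^{-1})$. If $a>0$, both are $O(s^{-2})$. So $L$ is a profile.

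For $a>0$, let $L'(r)=u$, and put $r_*=u/(2a)$ and $y=u-b\log r_*-b-c$. Then $r-r_*=O(\log u)$, so
$$r\log r=r\log r_*+r-r_*+o(1),\qquad2ar=y+o(1).$$
It follows that
$$L(r)-ru=-\frac{y^2}{4a}-br_*+d\log r_*+\kappa+o(1).$$
Since $L''\to2a$, Lemma 7 gives (3).

The class $\langle\alpha,k\rangle$ lies in $\mathcal C_0$ and has moments asymptotic to $Ck!\,(\alpha-s)^{-k-1}$. All multiplication rules now follow from Theorem 1. Powers and scalars preserve $\mathcal C$, and their rules follow from $\Lambda_{|X|^\beta}(s)=\Lambda_X(\beta s)$ and $\Lambda_{\lambda X}(s)=\Lambda_X(s)+s\log|\lambda|$.

For every class in the table, $\log f_X(u)$ is, up to $o(1)$, a linear combination of functions $e^{\rho u}$ and $u^i(\log u)^j$. So the ratio of any two densities has a limit in $[0,\infty]$. For two four-parameter classes, Lemma 6 identifies this limit with that of the moment ratio, which gives the lexicographic order. Comparisons involving power laws are immediate.

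Each heavy class lies in some $\mathcal C_\theta$ with $\theta<1$. For $a=0$ take $\theta=1/b$. For $a>0$ take $\theta=0$, since $\psi=-\log f_L$ satisfies $\psi'\sim u/(2a)$ and $\psi\sim u^2/(4a)$. Lemma 9 gives the addition rule. ∎

*Proof of Corollary 4.* Necessity follows from $\Lambda_Y=\Lambda_{XY}-\Lambda_X$ and Proposition 2.

For sufficiency, let $L_1$ be the profile of $X$ from (1). The bound $M_Y(s)\ge\delta^s\,\mathbb P(|Y|\ge\delta)$ shows that the coefficient $b$ of $Y$ in part (i), and its coefficient $a$ in part (ii), are nonnegative.

In part (i), put $\ell(s)=bs\log s+cs+d\log s+\log C$. For $n\le s\le n+1$, convexity places $\Lambda_Y(s)$ below its chord over $[n,n+1]$ and above the extension of its chord over $[n-1,n]$. Both bounds equal $\ell(s)+o(1)$, since $\ell''\to0$. So $\Lambda_Y=\ell+o(1)$ along the reals. In part (ii), let $\ell$ be the assumed expansion of $\Lambda_Y$.

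In either case, $L=L_1+\ell$ is a profile of the form (1) with $L''=O(L_1'')$. Theorem 3(i), Lemma 7 and Proposition 2 complete the proof. ∎

## B List of Univariate Distributions

The four families that [19] lists as unsupported all have four-parameter classes. These are obtained by comparing their densities with (3) at $b=0$. Below, $N$ is standard normal.

| Name | Definition | Class |
|---|---|---|
| Log-normal | $e^{\mu+\tau N}$ | $[\tau^2/2,\ 0,\ \mu,\ 0]$ |
| Benini | $\mathbb P(X>x)=x^{-\gamma-\beta\log x}$ for $x\ge1$ | $[\frac1{4\beta},\ 0,\ -\frac\gamma{2\beta},\ 1]$ |
| Benktander Type I | $\mathbb P(X>x)=(1+\frac{2\beta}\gamma\log x)\,x^{-1-\gamma-\beta\log x}$ for $x\ge1$ | $[\frac1{4\beta},\ 0,\ -\frac{1+\gamma}{2\beta},\ 2]$ |
| Johnson $S_U$ | $\mu+\lambda\sinh((N-\gamma)/\delta)$ | $[\frac1{2\delta^2},\ 0,\ \log\frac\lambda2+\frac{\lvert\gamma\rvert}\delta,\ 0]$ |
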